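\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Positive Decomposition in Reproducing Kernel Kre\u{\i}n Spaces:\\ Sharp Mass Bounds and a Dimension-Free Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When is a stationary indefinite kernel the difference of two positive definite (PD) kernels? Liu, Huang, Chen and Suykens answered this on $\R^d$ for stationary parts: the signed spectral measure must have finite total mass. We allow arbitrary parts and study convex data domains and infinite dimension. On every centrally symmetric convex body we determine, up to constants depending only on $d$, how much spectral mass a kernel with a bounded decomposition can require. When the body is shrunk by a factor $1-\delta$, the answer is of order $\log^d(1/\delta)$ for the cube and $\delta^{-(d-1)/2}$ for the ball ($d\ge2$). A single kernel attains the bound at all scales. For radial kernels on $\ell_2$ we give a necessary and sufficient condition for positive decomposition, together with two-sided dimension-free bounds on balls. The mass bounds also give the optimal order of the worst-case second moment of unbiased random Fourier features.
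\end{abstract}

\section{Introduction}

Many similarity functions used in learning are symmetric but not PD. Such a kernel defines a reproducing kernel Kre\u{\i}n space (RKKS) exactly when it has a \emph{positive decomposition} $k=k_+-k_-$ into PD kernels \cite{schwartz,ong}. It is therefore important to recognize these kernels and to know how large $k_\pm$ must be.

The main theorem of Liu et al.\ \cite{liu} states that a stationary kernel on $\R^d$ has a positive decomposition if and only if its Fourier transform is a signed measure of finite total mass. This measure then yields unbiased random features. The proof of necessity applies Bochner's theorem to $k_\pm$, so it covers continuous stationary parts. The restriction matters: $\|x-y\|^2$ has finite rank and is decomposable, but it is not the transform of a finite measure. For arbitrary parts on all of $\R^d$, the theory of Schur multipliers supplies the right statements. Bounded parts correspond to finite mass \cite{bf}, and unrestricted parts correspond to kernels that agree locally with transforms of finite measures \cite{stt}.

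Two questions remain. Data usually lie in a bounded set, such as a cube or a ball. \emph{How much spectral mass is needed for a kernel with a bounded decomposition on that set?} The dimension is also often large. \emph{Which radial kernels stay decomposable when the dimension is infinite?} Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:convex}, we bound the mass on any bounded convex domain by an explicit geometric integral, and prove that the bound has the right order for every centrally symmetric domain. As a consequence, finite mass characterizes bounded decomposition on a convex domain if and only if the domain lies in no slab.
\item In Section~\ref{sec:hilbert}, we characterize the continuous radial kernels on $\ell_2$ that have a positive decomposition. We also estimate from both sides the size of the parts on a ball, uniformly in the dimension.
\item In Sections~\ref{sec:rf} and~\ref{sec:ex}, we draw the consequences for random features and work out several domains and kernels.
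\end{itemize}

\section{Preliminaries and Related Works}

This section introduces the two quantities to be compared and reviews what is known about them. Kernels are real and symmetric, and PD means that all Gram matrices are positive semidefinite. We write $|A|$ for Lebesgue measure and $C_d$ for constants depending only on $d$.

\subsection{Reproducing Kernel Kre\u{\i}n Spaces}

We measure a positive decomposition by the largest squared length of its feature vectors.

\begin{definition}[Cost]
For a kernel $k$ on a set $X$, let
\[
\gamma_X(k)=\inf\Big\{\sup_{x\in X}\big[k_+(x,x)+k_-(x,x)\big]:\ k=k_+-k_-,\ k_\pm\text{ PD on }X\Big\},
\]
with $\inf\emptyset=\infty$. The parts need not be stationary, continuous or measurable.
\end{definition}

The cost equals the Hilbert space factorization norm of $k$ (Lemma~\ref{lem:fact}), also known as its Schur multiplier norm \cite{pisier}.

\subsection{Signed measures and Bochner's theorem}

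A stationary kernel $k(x,y)=k(x-y)$ on $X\subset\R^d$ only involves the values of $k$ on $X-X$. Its spectral measure is therefore not unique in general, and we take the lightest one.

\begin{definition}[Mass]
For a set $E=-E\subset\R^d$, let
\[
\|k\|_E=\inf\Big\{\|\mu\|:\ k(z)=\int e^{\ii\omega\cdot z}\mu(\mathrm d\omega)\ \text{ for all }z\in E\Big\},
\]
where $\mu$ ranges over finite signed measures and $\|\mu\|$ is the total variation.
\end{definition}

Complex measures give the same infimum, since $\mu$ can be replaced by the even part of $\re\mu$. The Jordan decomposition and Bochner's theorem give, as in \cite{liu},
\begin{equation}\label{eq:easy}
\gamma_X(k)\le\|k\|_{X-X}.
\end{equation}
Our first question asks how far \eqref{eq:easy} can be reversed.

\subsection{Related works}

On $X=\R^d$, equality holds in \eqref{eq:easy} by the description of Herz--Schur multipliers \cite{bf}. Shulman, Todorov and Turowska \cite[Theorems 3.6 and 7.8]{stt} showed that $k(x-y)$ on a second countable locally compact abelian group has a measurable, possibly unbounded, Hilbert space factorization exactly when $k$ is locally in the Fourier algebra, up to null sets; see also \cite{steen}. Da Costa et al.\ \cite{dacosta} extended the criterion of \cite{liu} to locally compact groups and homogeneous spaces. These results rely on a locally compact group acting transitively, which translations provide neither on a bounded domain nor on $\ell_2$.

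On the half-line $\mathbb N$, it is known that Hankel Schur multipliers need not come from measures; see \cite{peller} and \cite[Chapter 6]{pisier} for this theory. A qualitative gap in dimension one is thus expected. We know of no earlier determination of its size on convex bodies.

Bampouras and Perfekt \cite{bp} studied Hankel \emph{operators} on convex domains, using essentially the weight $v$ below and coverings by Macbeath regions. Our upper bound uses a covering of this kind. Our lower bound uses the Hilbert inequality for convex sets recently proved by Bampouras \cite{bam}.

In infinite dimension, Schoenberg described the PD radial kernels on $\ell_2$ and on its sphere \cite{sch38,sch42}. Random Fourier features \cite{rr} were extended to signed measures in \cite{liu} and refined in \cite{luo,wang}.

\section{Model}

We state the result for convex domains first, then the one for $\ell_2$, and finally turn to random features.

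\subsection{Answer on convex domains}\label{sec:convex}

Let $X\subset\R^d$ be nonempty, open and convex, and put $D=X-X$. For $0<r<1$, the set $rD$ is the difference set of the shrunken domain $rX$. If $X$ is bounded, define
\[
v(z)=|X\cap(X+z)|,\qquad V_X(r)=\int_{rD}\frac{\mathrm dz}{v(z)} .
\]
The function $V_X$ is unchanged by invertible affine maps of $X$.

\begin{theorem}\label{thm:convex}
For continuous stationary kernels $k$ on $X$, the following hold.

\noindent(i) {\bf Existence:} $k$ has a positive decomposition on $X$ if and only if $\|k\|_E<\infty$ for every compact $E=-E\subset D$.

\noindent(ii) {\bf Total mass:} If $X$ is bounded, then
\[
\|k\|_{rD}\le C_d\,V_X(r)\,\gamma_X(k)\qquad\text{for all }r\in[\tfrac12,1).
\]
(iii) {\bf Sharpness:} If $X$ is bounded and centrally symmetric, there is an even $k\in C(\R^d)$, smooth in $D$ and zero outside $D$, such that $\gamma_X(k)\le1$ and
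\[
\|k\|_{rD}\ge\frac{V_X(r)}{120\cdot8^{d}}\qquad\text{for all }r\in[\tfrac12,1).
\]
The right side tends to infinity as $r\to1$. If $X$ is a Euclidean ball, $k$ can be taken radial.

\noindent(iv) {\bf Scope of the finite-mass criterion:} If $D=\R^d$, then $\gamma_X(k)=\|k\|_D$ for all $k$. Otherwise, that is, if $X$ lies between two parallel hyperplanes, some $k$ has $\gamma_X(k)\le1$ and $\|k\|_D=\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

\noindent{\bf Remark:} The main assertions are (ii) and (iii). Together they show that
\[
\sup\{\|k\|_{rD}:\gamma_X(k)\le1\}\asymp_d V_X(r),
\]
uniformly over $r\in[\frac12,1)$ and over all centrally symmetric convex bodies.

\noindent\textit{(i)} The existence criterion of \cite{liu} follows from (iv) with $X=\R^d$, because stationary PD parts have constant diagonals. That case of (iv) is known \cite{bf}, and part (i) adapts \cite{stt} to domains. We include short proofs of both.

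\noindent\textit{(ii)} A continuous radial PD kernel on a ball extends to a radial PD kernel on $\R^d$ \cite{rudin}. By (iii), a radial kernel with bounded PD parts on a ball may have no extension of finite mass.

\noindent\textit{(iii)} The lower bound uses kernels close to $b(z)\cos(\lambda\|z\|^2/2)$ with $b\ge0$ and $\lambda$ large. After a common normalization, their mass is at least of order $\int b$. Their cost is at most of the order of the norm of the operator with kernel $b(x-y)$ on $L^2(X)$. For $b=1/v$ the integral diverges while the operator is bounded.

\subsection{Answer in infinite dimension}\label{sec:hilbert}

Let $g:[0,\infty)\to\R$ be continuous and let $k(x,y)=g(\|x-y\|^2)$ on real $\ell_2$. For $a>0$, define
\[
M(a)=\sum_{n\ge0}|c_n|\qquad\text{if}\qquad g(s)=\sum_{n\ge0}c_n\Big(1-\frac sa\Big)^n\quad\text{for }0<s<2a,
\]
and $M(a)=\infty$ if there is no such expansion. When the expansion exists, $|c_n|=a^n|g^{(n)}(a)|/n!$. Let $B_R$ and $B_R^d$ be the closed balls of radius $R$ about the origin in $\ell_2$ and in $\R^d$.

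\begin{theorem}\label{thm:hilbert}
The kernel $k(x,y)=g(\|x-y\|^2)$ has the following properties.

\noindent(i) {\bf Existence:} $k$ has a positive decomposition on $\ell_2$ if and only if $g$ is real analytic on $(0,\infty)$ and $M(a)<\infty$ for some $a>0$.

\noindent(ii) {\bf Dimension-free cost:} For $R>0$ and $a>2R^2$,
\[
M(2R^2)\le\sup_d\gamma_{B_R^d}(k)\le\gamma_{B_R}(k)\le\frac{2\,M(a)}{\sqrt{1-2R^2/a}} .
\]
(iii) {\bf Representation:} $\gamma_{\ell_2}(k)=\sup_aM(a)$. This is finite if and only if $g(s)=\int_{[0,\infty)}e^{-ts}\nu(\mathrm dt)$ for a finite signed measure $\nu$, and then it equals $\|\nu\|$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:hilbert}.
\end{proof}

\noindent{\bf Remark:} Part (iii) is the analogue of the finite-mass criterion. The equivalence in it between $\sup_aM(a)<\infty$ and the existence of $\nu$ is classical \cite{widder}. Parts (i) and (ii) are new to our knowledge. They show that the decomposable radial kernels go well beyond signed mixtures of Gaussians.

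\subsection{Randomized feature map}\label{sec:rf}

A \emph{Fourier estimator} of $k$ on $rX$ is a random pair $(W,\omega)\in\R\times\R^d$ with $\E|W|<\infty$ and $\E[W\cos(\omega\cdot z)]=k(z)$ for all $z\in rD$. This allows any extension of $k$ beyond $rD$ and any importance weights. Let $\sigma^2(k,r)$ be the infimum of $\sup_{z\in rD}\E[W^2\cos^2(\omega\cdot z)]$ over all such estimators.

\begin{proposition}\label{prop:rf}
Let $X$ be bounded, open, convex and centrally symmetric, and let $\frac12\le r<1$.

\noindent(i) {\bf Fourier features:} $\sigma(k,r)=\|k\|_{rD}$. Hence $\sup_{\gamma_X(k)\le1}\sigma^2(k,r)\asymp_dV_X(r)^2$, and the kernel of Theorem~\ref{thm:convex}(iii) has no Fourier estimator on all of $X$.

\noindent(ii) {\bf General features:} If $\gamma_X(k)<\Gamma$, then $k$ has unbiased random features on all of $X$ with variance at most $2\Gamma^2$.
\end{proposition}

\begin{proof}
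See Appendix~\ref{app:rf}.
\end{proof}

\section{Examples}\label{sec:ex}

We evaluate the bounds for two standard domains and then for several kernels.

\medskip\noindent{\bf The cube:} For $X=(0,1)^d$ we have $v(z)=\prod_i(1-|z_i|)$ on $D$, so
\[
V_X(r)=\Big(2\log\frac1{1-r}\Big)^d .
\]

\noindent{\bf The Euclidean ball:} For the unit ball with $d\ge2$ we have $v(z)\asymp_d(2-\|z\|)^{(d+1)/2}$, so
\[
V_X(r)\asymp_d(1-r)^{-(d-1)/2}.
\]
The loss can also be exponential in $d$ at a fixed margin. The lens $X\cap(X+z)$ lies in a ball of radius $(1-\|z\|^2/4)^{1/2}$. Hence
\[
V_X(0.99)\ge(1.98^d-1.96^d)(1-0.98^2)^{-d/2}\ge9.8^d/100 .
\]
Some radial kernel of cost at most $1$ on the unit ball therefore needs mass at least $1.2^d/12000$ on the ball of radius $0.99$.

\medskip\noindent{\bf The distance kernel:} For $k=-\|x-y\|$, the binomial series gives $M(a)=2\sqrt a$. Taking $a=4R^2$ in Theorem~\ref{thm:hilbert} gives $2\sqrt2R\le\gamma_{B_R}(k)\le8\sqrt2R$. This kernel is decomposable on $\ell_2$, but not with bounded parts.

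\medskip\noindent{\bf A kernel with a critical radius:} Let $k=1/(1+\|x-y\|^6)$. The poles $e^{\pm\ii\pi/3}$ of $g(s)=1/(1+s^3)$ lie in the disc $|s-a|\le a$ exactly when $a\ge1$. Thus $M(a)<\infty$ if and only if $a<1$. The kernel is decomposable on $\ell_2$, and its cost on $B_R^d$ is bounded in $d$ if and only if $R<1/\sqrt2$.

\medskip\noindent{\bf Truncated kernels:} A nonzero compactly supported $g$ is not analytic, so its kernel is never decomposable on $\ell_2$. This covers the truncated polynomial kernel $(1-\|z\|^2/4)_+^p$ of \cite{liu}. On $\R^d$ its spectral density is a multiple of $\|\omega\|^{-d/2-p}J_{d/2+p}(2\|\omega\|)$, which is integrable exactly when $p>(d-1)/2$; compare \cite{wang}. By Theorem~\ref{thm:convex}(i) and a smooth cutoff, it has no positive decomposition on $\R^d$ when $0<p\le(d-1)/2$. This does not affect its restriction to the unit sphere, which is PD for integer $p$.

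\section{Conclusion}

On a centrally symmetric convex body, the largest ratio between spectral mass and decomposition cost has the order of $V_X(r)$. On $\ell_2$, decomposability of a radial kernel is decided by analyticity and by one Taylor series. We have not optimized the constant $C_d$. For bodies without central symmetry we prove the upper bound and the failure of the finite-mass criterion, but do not determine the exact order.

\begin{thebibliography}{99}\small
\bibitem{bam} K. Bampouras. Helson inequality, Hankel operators, and weak factorization on Paley--Wiener spaces of convex domains. arXiv:2609.10730, 2026.
\bibitem{bp} K. Bampouras and K.-M. Perfekt. Boundary-weighted Fourier inequalities for convex domains. arXiv:2608.19806, 2026.
\bibitem{bf} M. Bo\.zejko and G. Fendler. Herz--Schur multipliers and completely bounded multipliers of the Fourier algebra of a locally compact group. \emph{Boll. Un. Mat. Ital. A}, 1984.
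\bibitem{dacosta} N. Da Costa, C. Mostajeran, J.-P. Ortega and S. Said. Geometric learning with positively decomposable kernels. \emph{JMLR}, 2024. arXiv:2310.13821.
\bibitem{kup} G. Kuperberg. From the Mahler conjecture to Gauss linking integrals. \emph{Geom. Funct. Anal.} 18, 2008.
\bibitem{liu} F. Liu, X. Huang, Y. Chen and J. A. K. Suykens. Fast learning in reproducing kernel Kre\u{\i}n spaces via signed measures. \emph{AISTATS}, 2021. arXiv:2006.00247.
\bibitem{luo} Q. Luo, K. Fang, J. Yang and X. Huang. Towards unbiased random features with lower variance for stationary indefinite kernels. arXiv:2104.06204, 2021.
\bibitem{ong} C. S. Ong, X. Mary, S. Canu and A. J. Smola. Learning with non-positive kernels. \emph{ICML}, 2004.
\bibitem{peller} V. V. Peller. Hankel Schur multipliers and multipliers of $H^1$. \emph{Zap. Nauchn. Sem. LOMI} 135, 1984.
\bibitem{pisier} G. Pisier. \emph{Similarity Problems and Completely Bounded Maps}, 2nd ed. Springer, 2001.
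\bibitem{rr} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{rs} C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. \emph{J. London Math. Soc.} 33, 1958.
\bibitem{rudin} W. Rudin. An extension theorem for positive-definite functions. \emph{Duke Math. J.} 37, 1970.
\bibitem{sch38} I. J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 1938.
\bibitem{sch42} I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.} 9, 1942.
\bibitem{schwartz} L. Schwartz. Sous-espaces hilbertiens d'espaces vectoriels topologiques et noyaux associ\'es. \emph{J. Analyse Math.} 13, 1964.
\bibitem{stt} V. S. Shulman, I. G. Todorov and L. Turowska. Closable multipliers. \emph{Integral Equations Operator Theory} 69, 2011. Numbering as in arXiv:1001.4638.
\bibitem{steen} N. M. Steen, I. G. Todorov and L. Turowska. Local operator multipliers and positivity. arXiv:1206.3889, 2012.
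\bibitem{wang} X. Wang, N. Langren\'e and W. Chen. Signed random Fourier features for fast density estimation with indefinite kernels. arXiv:2608.29265, 2026.
\bibitem{widder} D. V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.
\end{thebibliography}

\newpage
\appendix

\noindent The appendix has four parts.
\begin{itemize}
\item Section~\ref{app:fact} collects standard facts on factorizations, with proofs.
\item Section~\ref{app:convex} proves Theorem~\ref{thm:convex}.
\item Section~\ref{app:hilbert} proves Theorem~\ref{thm:hilbert}.
\item Section~\ref{app:rf} proves Proposition~\ref{prop:rf}.
\end{itemize}

\section{Factorizations}\label{app:fact}

A \emph{factorization} of $m:A\times A'\to\R$ is a formula $m(x,y)=\langle\alpha(x),\beta(y)\rangle$ in a real Hilbert space. Real parts of complex inner products are included. Let $\gamma(m;A,A')$ be the infimum of $\sup\|\alpha\|\cdot\sup\|\beta\|$ over all factorizations. Direct sums and tensor products show that $\gamma$ is countably subadditive and is submultiplicative for pointwise products.

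If $u$ is the Fourier transform on all of $\R^d$ of a finite complex measure, $\|u\|_B$ denotes the total variation of that measure. This norm is submultiplicative. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\|f_1*f_2\|_B\le\|f_1\|_2\|f_2\|_2 .
\end{equation}

\begin{lemma}\label{lem:fact}
For a kernel $k$ on a set $X$, the following are equivalent: (a) $k$ has a positive decomposition; (b) $k$ has a factorization; (c) $X$ is a countable union of sets $A_i$ with $\gamma(k;A_i,A_j)<\infty$ for all $i,j$. Moreover, $\gamma_X(k)=\gamma(k;X,X)$.
\end{lemma}

\begin{proof}
Given feature maps $\Phi_\pm$ of $k_\pm$, take $\alpha=(\Phi_+,\Phi_-)$ and $\beta=(\Phi_+,-\Phi_-)$. Given $\alpha,\beta$, take $\Phi_\pm=(\alpha\pm\beta)/2$. Symmetry of $k$ gives $k=k_+-k_-$, and $\|\Phi_+\|^2+\|\Phi_-\|^2=(\|\alpha\|^2+\|\beta\|^2)/2$. This proves (a)$\Leftrightarrow$(b). Rescaling so that $\sup\|\alpha\|=\sup\|\beta\|$ gives the equality of norms.

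For (b)$\Rightarrow$(c), take $A_i=\{\|\alpha\|\le i,\ \|\beta\|\le i\}$. For the converse (compare \cite[Lemma 3.5]{stt}), make the $A_i$ disjoint and take bounded factorizations $\alpha_{ij},\beta_{ij}$ on $A_i\times A_j$ in mutually orthogonal spaces. Rescale them so that $\|\alpha_{ij}\|\le2^{-j}$ when $j\ge i$ and $\|\beta_{ij}\|\le2^{-i}$ when $j<i$. Put $\alpha=\sum_j\alpha_{ij}$ on $A_i$ and $\beta=\sum_i\beta_{ij}$ on $A_j$. Both series converge, and they factorize $k$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $m$ be continuous on $A\times A'\subset\R^d\times\R^d$. Any bounded factorization of $m$ can be replaced, without increasing norms, by one of the form $m(x,y)=\sum_n\alpha_n(x)\beta_n(y)$ with continuous coordinates $\alpha_n,\beta_n$. If $m(x,y)=k(x-y)$, the sets $A,A'$ are bounded and open, and $u(z)=|A\cap(A'+z)|$, then
\[
\|uk\|_B\le\gamma(k;A,A')\sqrt{|A||A'|},
\]
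where $uk$ is taken to be zero outside $A-A'$.
\end{lemma}

\begin{proof}
Project $\alpha$ onto the closed span of $\beta(A')$. It becomes weakly continuous, so the closed span $H_0$ of its range is separable. Project $\beta$ onto $H_0$, which makes it weakly continuous too. Now take coordinates in an orthonormal basis of $H_0$.

Extend the coordinates by zero. Then $u(z)k(z)=\sum_n\int\alpha_n(y+z)\beta_n(y)\dd y$. By \eqref{eq:planch} and Cauchy--Schwarz,
\[
\|uk\|_B\le\sum_n\|\alpha_n\|_2\|\beta_n\|_2\le\sqrt{|A||A'|}\,\sup\|\alpha\|\sup\|\beta\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:baire}
Let $X$ be open in $\R^d$ or in $\ell_2$, and let $k$ be continuous with a positive decomposition on $X$. Every $z\in X-X$ can be written as $x-y$, where $x$ and $y$ have neighborhoods $A,A'\subset X$ with $\gamma(k;A,A')<\infty$.
\end{lemma}

\begin{proof}
Take a factorization. Let $X_n=\{\|\alpha\|\le n,\ \|\beta\|\le n\}$ and let $F_n$ be its closure in $X$. For $x\in F_n\setminus X_n$, redefine $\alpha(x)$ as a weak cluster point of $\alpha(x_i)$, where $x_i\in X_n$ tends to $x$. Then do the same for $\beta$. By continuity of $k$, the factorization holds first on $F_n\times X_n$ and then on $F_n\times F_n$. So $\gamma(k;F_n,F_n)\le n^2$.

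By Baire's theorem, the increasing union $U=\bigcup_n\operatorname{int}F_n$ is dense in $X$. Hence $U\cap(U+z)$ is dense in the nonempty open set $X\cap(X+z)$. Choose $x$ in it and put $y=x-z$.
\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

We use two classical facts. By the Brunn--Minkowski inequality, $v^{1/d}$ is concave on $D$. Also, a bounded open convex set $A$ with centroid $a$ satisfies $a-A\subset d(A-a)$, and so
\begin{equation}\label{eq:centroid}
a+\tfrac1{d+1}(A-A)\subset A .
\end{equation}

\subsection{Existence}

\textit{Necessity.} Fix $z\in D$. By Lemma~\ref{lem:baire}, there are open balls $A=B(x,2\varepsilon)$ and $A'=B(y,\varepsilon)$ in $X$ with $x-y=z$ and $\gamma(k;A,A')<\infty$. The function $u$ of Lemma~\ref{lem:avg} equals $|A'|$ on $B(z,\varepsilon)$. So $k$ agrees near $z$ with a function of finite $B$-norm. A finite smooth partition of unity on $E$ gives $\|k\|_E<\infty$.

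\textit{Sufficiency.} Exhaust $X$ by increasing compact sets, and apply \eqref{eq:easy} and Lemma~\ref{lem:fact}(c). \qed

\subsection{Total mass}

Assume $\gamma:=\gamma_X(k)<\infty$. For $z\in D$, put
\[
A_z=X\cap(X+z),\qquad K_z=A_z-A_z,\qquad P_z=\eta K_z,\qquad\eta=\frac1{100(d+1)} .
\]

\textit{Step 1: the sets $K_z$ vary slowly.} Let $h=t(a-a')$ with $a,a'\in A_z$ and $0<t<1$. The set
\[
ta+(1-t)A_z=h+ta'+(1-t)A_z
\]
lies in $A_z\cap(A_z+h)\subset A_{z+h}$. Since $K_z$ is open, it follows that $z+K_z\subset D$.

If $h\in\frac13K_z$, then $A_{z+h}$ contains a translate of $\frac23A_z$. So $-h\in\frac12K_{z+h}$, and the same argument shows that $A_z$ contains a translate of $\frac12A_{z+h}$. Therefore
\begin{equation}\label{eq:slow}
\tfrac12K_z\subset K_{z+h}\subset2K_z\quad\text{and}\quad v(z+h)\le2^dv(z)\qquad\text{for }h\in\tfrac13K_z .
\end{equation}
If $z+7P_z$ meets $w+7P_w$, comparison at a common point gives
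\begin{equation}\label{eq:nbr}
\tfrac14P_z\subset P_w\subset4P_z .
\end{equation}

\textit{Step 2: each cell has bounded mass.} Let $a$ be the centroid of $A_z$. By \eqref{eq:centroid}, the sets $A=a+100P_z$ and $A'=a-z+P_z$ lie in $X$. For $w\in z+99P_z$ we have $A'+w\subset A$. Lemma~\ref{lem:avg} shows that $f_z=uk/|A'|$ satisfies
\[
f_z=k\ \text{ on }z+99P_z,\qquad\|f_z\|_B\le10^d\gamma .
\]

\textit{Step 3: gluing.} Choose a maximal family $z_1,\dots,z_N\in rD$ for which the sets $z_j+P_j$ are disjoint, where $P_j=P_{z_j}$. It is finite, because these sets lie in $D$ and have volume at least $\eta^dv(z_j)\ge\eta^d(1-r)^d|X|$. By maximality and \eqref{eq:nbr}, the sets $z_j+5P_j$ cover $rD$.

The function $\chi_j=|P_j|^{-1}1_{z_j+6P_j}*1_{P_j}$ equals $1$ on $z_j+5P_j$ and vanishes outside $z_j+7P_j$. By \eqref{eq:planch}, $\|\chi_j\|_B\le6^{d/2}$. If $z_i+7P_i$ meets $z_j+7P_j$, then \eqref{eq:nbr} gives $z_i+P_i\subset z_j+39P_j$ and $|P_i|\ge4^{-d}|P_j|$. For each $j$ there are thus at most $156^d$ such indices $i$.

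Put $\psi_j=\chi_j\prod_{i<j}(1-\chi_i)$. Only those indices affect the product, so $\|\psi_j\|_B\le C_d$. Also $\sum_j\psi_j=1-\prod_j(1-\chi_j)=1$ on $rD$. Hence $\sum_j\psi_jf_{z_j}=k$ on $rD$, and
\[
\|k\|_{rD}\le C_dN\gamma .
\]

\textit{Step 4: counting.} Let $r'=(1+r)/2$. Since $z_j+K_{z_j}\subset D$, we have $z_j+P_j\subset(1-\eta)rD+\eta D\subset r'D$. By \eqref{eq:slow}, the integral of $1/v$ over $z_j+P_j$ is at least $(\eta/2)^d$. So $N\le(2/\eta)^dV_X(r')$.

Let $t=r/r'\ge\frac23$. Each $z\in r'D$ is the midpoint of $tz$ and the point $(2-t)z\in D$. Concavity gives $v(z)\ge2^{-d}v(tz)$, and therefore $V_X(r')\le(2/t)^dV_X(r)\le3^dV_X(r)$. This proves (ii). \qed

\subsection{Sharpness}

Translate $X$ so that $X=-X$ and $D=2X$. Define
\[
Tf(x)=\int_X\frac{f(y)}{v(x-y)}\dd y,\qquad x\in X .
\]
The next lemma is \cite[Proposition 3.2]{bam} in our normalization. We reproduce Bampouras's argument for completeness.

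\begin{lemma}[Bampouras]\label{lem:hilb}
The norm of $T$ on $L^2(X)$ is at most $8^d$.
\end{lemma}

\begin{proof}
For $z\in D$, let $S=(D-z)\cap(z-D)$, so that $v(z)=2^{-d}|S|$. Let $Q_z=(D-z)^\circ$ be the polar body. Then $S^\circ=\operatorname{conv}(Q_z\cup-Q_z)$.

Every origin-symmetric convex body satisfies $|S||S^\circ|\ge\pi^d/d!$ \cite{kup}. Every convex body $Q$ containing $0$ satisfies $|\operatorname{conv}(Q\cup-Q)|\le2^d|Q|$ \cite{rs}. Hence $1/v(z)\le(4/\pi)^dd!\,|Q_z|$. If $h$ is the support function of $D$, polar coordinates give
\[
d!\,|Q_z|=(d-1)!\int_{S^{d-1}}\frac{\mathrm d\theta}{(h(\theta)-z\cdot\theta)^d}
=\lim_{\varepsilon\downarrow0}\ \ii^{-d}\int_{\R^d}e^{\ii h(\omega)-\varepsilon\|\omega\|}e^{-\ii\omega\cdot z}\dd\omega,
\]
locally uniformly in $z\in D$. For $f\ge0$ in $L^2$ with compact support in $X$, Plancherel's theorem now gives $\langle Tf,f\rangle\le(4/\pi)^d(2\pi)^d\|f\|_2^2$. The kernel of $T$ is symmetric and nonnegative, so monotone convergence finishes the proof.
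\end{proof}

\begin{lemma}\label{lem:weight}
Let $L=2\cdot8^d$. There is a continuous $p:X\to[1,\infty)$ in $L^2(X)$ that tends to infinity at $\partial X$ and satisfies $Tp\le Lp$ everywhere.
\end{lemma}

\begin{proof}
Let $p_0(x)=(1-\|x\|_X)^{-1/4}$, where $\|\cdot\|_X$ is the norm with open unit ball $X$. Put $p=\sum_{n\ge0}(T/L)^np_0$. By Lemma~\ref{lem:hilb}, $p\in L^2(X)$. Pointwise, $p=p_0+Tp/L$. It remains to show that $Tp$ is finite and continuous.

Suppose that $B(x,2\rho)\subset X$ and $\|x'-x\|<\varepsilon\rho$, with $\varepsilon<1$. Concavity of $v(\cdot-y)^{1/d}$ on $X$ gives
\[
(1-\varepsilon)^d\le\frac{v(x'-y)}{v(x-y)}\le(1-\varepsilon)^{-d}\qquad\text{for all }y\in X .
\]
So $Tp(x')$ and $Tp(x)$ agree up to these factors. Since $Tp$ is finite almost everywhere, it is finite and continuous everywhere.
\end{proof}

For $b\in C_c^\infty(\R^d)$, put
\[
q_b(x)=\frac1{p(x)}\int_Xb(x-y)p(y)\dd y\quad(x\in X),\qquad q_b(x)=0\quad(x\notin X).
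\]
The integral is bounded and continuous, and $p\to\infty$ at $\partial X$. So $q_b$ is uniformly continuous on $\R^d$. We write $\hat t(\omega)=\int t(z)e^{\ii\omega\cdot z}\dd z$. The following lemma is the main step.

\begin{lemma}\label{lem:chirp}
Let $b\in C_c^\infty(\R^d)$ be even and nonnegative. Let $\tau\in C_c^\infty(\R^d)$ satisfy $0\le\tau\le1$ and $\tau=1$ near $\operatorname{supp}b$, and put
\[
t_\lambda(z)=(\lambda/2\pi)^{d/2}\,\tau(z)\,e^{-\ii\lambda\|z\|^2/2}.
\]
There are real even functions $k_\lambda\in C_c^\infty(\R^d)$, radial if $b$ is radial, with the following properties as $\lambda\to\infty$.
\begin{itemize}
\item[(a)] $\sup|k_\lambda|\to0$, and eventually $\operatorname{supp}k_\lambda\subset\{\tau=1\}$.
\item[(b)] $k_\lambda(x-y)$ has a factorization on $X$ with $\|\alpha(x)\|^2=\|\beta(x)\|^2=q_b(x)+o(1)$, uniformly in $x$.
\item[(c)] $\int k_\lambda t_\lambda$ tends to a real limit that is at least $\frac14\int b$.
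\item[(d)] $|\hat t_\lambda(\omega)|\le\tau(\omega/\lambda)+o(1)$, uniformly in $\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a real radial $\phi\in C_c^\infty(\R^d)$ with $\|\phi\|_2=1$ and
\[
\kappa:=\iint\phi(a)\phi(c)e^{\ii a\cdot c}\dd a\dd c\ge\tfrac12(2\pi)^{d/2}.
\]
Such a $\phi$ exists because $\kappa$ is real, depends continuously on $\phi\in L^2$, and equals $(2\pi)^{d/2}$ for $\pi^{-d/4}e^{-\|a\|^2/2}$. Define
\[
\tilde b_\lambda(z)=\iint b\Big(z-\frac{a-c}{\sqrt\lambda}\Big)\phi(a)\phi(c)e^{\ii a\cdot c}\dd a\dd c,\qquad
k_\lambda(z)=\lambda^{-d/2}\re\big[e^{\ii\lambda\|z\|^2/2}\,\tilde b_\lambda(z)\big].
\]
The function $\tilde b_\lambda$ is smooth and even, and radial if $b$ is. It is supported within distance $O(\lambda^{-1/2})$ of $\operatorname{supp}b$ and tends uniformly to $\kappa b$. This gives (a).

For (b), take $z=x-y$ and substitute $a=\sqrt\lambda(x-u)$ and $c=\sqrt\lambda(y-w)$. The term $x\cdot y$ cancels from the phase:
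\[
\tfrac12\|x-y\|^2+(x-u)\cdot(y-w)=\theta_1+\theta_2,
\]
where $\theta_1=\frac12\|x\|^2-x\cdot w+u\cdot w$ and $\theta_2=\frac12\|y\|^2-u\cdot y$. With $\phi_\lambda(x)=\lambda^{d/4}\phi(\sqrt\lambda x)$, we obtain
\[
k_\lambda(x-y)=\re\iint b(u-w)\,\phi_\lambda(x-u)e^{\ii\lambda\theta_1}\,\phi_\lambda(y-w)e^{\ii\lambda\theta_2}\dd u\dd w .
\]
For $x,y\in X$, only points $u,w$ in an $O(\lambda^{-1/2})$-neighborhood $X_\lambda$ of $X$ contribute. Since $X$ is bounded and convex, $|X_\lambda\setminus X|=O(\lambda^{-1/2})$.

Let $p_\lambda=p$ on $X$ and $p_\lambda=\lambda^{1/4}$ on $X_\lambda\setminus X$. In $L^2(X_\lambda\times X_\lambda)$, with the real part of the inner product, $k_\lambda(x-y)$ is factorized by
\[
\alpha(x)=\Big(b(u-w)\frac{p_\lambda(w)}{p_\lambda(u)}\Big)^{1/2}\phi_\lambda(x-u)e^{\ii\lambda\theta_1},\qquad
\beta(y)=\Big(b(u-w)\frac{p_\lambda(u)}{p_\lambda(w)}\Big)^{1/2}\phi_\lambda(y-w)e^{-\ii\lambda\theta_2}.
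\]
As $b$ is even, $\|\alpha(x)\|^2=\|\beta(x)\|^2=(\phi_\lambda^2*q^\lambda)(x)$, where
\[
q^\lambda(u)=\frac{1_{X_\lambda}(u)}{p_\lambda(u)}\int_{X_\lambda}b(u-w)p_\lambda(w)\dd w .
\]
On $X$ we have $|q^\lambda-q_b|\le\|b\|_\infty\lambda^{1/4}|X_\lambda\setminus X|\to0$. Outside $X$ we have $0\le q^\lambda\le\lambda^{-1/4}\|b\|_\infty\|p_\lambda\|_1\to0$. So $q^\lambda\to q_b$ uniformly on $\R^d$. Since $\phi_\lambda^2$ is an approximate identity and $q_b$ is uniformly continuous, (b) follows.

For (c), when $\lambda$ is large,
\[
\int k_\lambda t_\lambda=\frac1{2(2\pi)^{d/2}}\int\Big(\tilde b_\lambda(z)+\overline{\tilde b_\lambda(z)}\,e^{-\ii\lambda\|z\|^2}\Big)\dd z\ \longrightarrow\ \frac{\kappa}{2(2\pi)^{d/2}}\int b .
\]
Here we used $\tilde b_\lambda\to\kappa b$ in $L^1$ and the Riemann--Lebesgue lemma in the variable $\|z\|^2$.

For (d), completing the square and using the Fresnel integral gives
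\[
|\hat t_\lambda(\omega)|=\Big|(2\pi)^{-d}\int\hat\tau(\xi)\,e^{\ii\|\xi\|^2/(2\lambda)}e^{-\ii\xi\cdot\omega/\lambda}\dd\xi\Big|
\le\tau(\omega/\lambda)+\frac1{2\lambda(2\pi)^d}\int\|\xi\|^2|\hat\tau(\xi)|\dd\xi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(iii)]
Let $z\in\rho\,\partial D$ with $0<\rho<1$. In the direction of a normal to $D$ at $z/\rho$, the set $X\cap(X+z)$ has width at most $(1-\rho)\operatorname{diam}X$. So $v(z)\le C_X(1-\rho)$, and $V_X(r)\to\infty$ as $r\to1$.

Put $V_0=V_X(\frac12)$ and define $r_j\uparrow1$ by $V_X(r_j)=jV_0$ for $j\ge1$, with $r_0=0$. The open shells $S_j=r_jD\setminus r_{j-1}\overline D$ are disjoint and avoid the origin. Choose even $b_j\in C_c^\infty(S_j)$, radial if $X$ is a ball, with
\[
0\le b_j\le1/v,\qquad\int b_j\ge V_0/2 .
\]
Choose cutoffs $\tau_j\in C_c^\infty(S_j)$ as in Lemma~\ref{lem:chirp}. Now pick $\lambda_1,\lambda_2,\dots$ in turn, so large that the resulting $k_j,t_j,\alpha_j,\beta_j$ satisfy
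\begin{gather*}
\operatorname{supp}k_j\subset S_j,\qquad\sup|k_j|\le2^{-j},\qquad\|\alpha_j\|^2=\|\beta_j\|^2\le q_{b_j}+2^{-j},\\
\re\int k_jt_j\ge V_0/10,\qquad|\hat t_j(\omega)|\le\tau_j(\omega/\lambda_j)+2^{-j}.
\end{gather*}
Since $0\notin\operatorname{supp}\tau_j$, we can also make the sets $\lambda_j\operatorname{supp}\tau_j$ pairwise disjoint.

The sum $k=\sum_jk_j$ is continuous on $\R^d$, smooth in $D$ and zero outside $D$. Since $\sum_jb_j\le1/v$, we have $\sum_jq_{b_j}\le Tp/p\le L$ on $X$. The direct sum of the factorizations gives
\[
\gamma_X(k)\le L+1\le3\cdot8^d .
\]

Given $r\in[\frac12,1)$, choose $J\ge1$ with $r_J\le r<r_{J+1}$, and put $t=\sum_{j\le J}t_j$. Then $t$ is supported in $rD$ and $|\hat t|\le2$. If $\mu$ represents $k$ on $rD$, disjointness of the shells gives
\[
2\|\mu\|\ge\Big|\int\hat t\dd\mu\Big|=\Big|\int kt\Big|=\Big|\sum_{j\le J}\int k_jt_j\Big|\ge\frac{JV_0}{10}\ge\frac{V_X(r)}{20}.
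\]
Dividing $k$ by $3\cdot8^d$ proves (iii).
\end{proof}

\subsection{Scope of the finite-mass criterion}

Suppose that $D=\R^d$ and $\gamma_X(k)<\infty$. Applying \eqref{eq:centroid} to the sets $X\cap B(0,n)$ shows that $X$ contains arbitrarily large balls. Use Lemma~\ref{lem:avg} with $A=A'$ such a ball. The functions $uk/|A|$ have $B$-norm at most $\gamma_X(k)$ and tend to $k$ locally uniformly as the radius grows. A weak$^*$ cluster point of their measures represents $k$, as one checks against test functions. So $\|k\|_D\le\gamma_X(k)$, and \eqref{eq:easy} gives equality. If $\gamma_X(k)=\infty$, equality follows from \eqref{eq:easy} alone.

Suppose that $D\ne\R^d$. There is a linear functional $\ell$ with $\sup_D\ell=2$, so $\ell(X)$ is an open interval of length $2$. Let $k_0$ be the kernel given by (iii) for this interval, and put $k=k_0\circ\ell$. Then $\gamma_X(k)\le1$.

Assume that a finite measure $\mu$ represents $k$ on $D$. For $0<r<1$, choose $z_r\in D$ with $\ell(z_r)=2r$. The image of $\mu$ under $\omega\mapsto\omega\cdot z_r/(2r)$ represents $k_0$ on $(-2r,2r)$ and has mass at most $\|\mu\|$. Letting $r\to1$ contradicts (iii). \qed

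\section{Proof of Theorem~\ref{thm:hilbert}}\label{app:hilbert}

We need one lemma for each direction. The first is Schoenberg's argument \cite{sch42} with signed coefficients.

\begin{lemma}\label{lem:sphere}
Let $f\in C[-1,1]$. If $f(x\cdot y)$ has cost at most $C$ on $S^{d-1}$ for every $d$, then $f(t)=\sum_nc_nt^n$ on $(-1,1)$ with $\sum_n|c_n|\le C$.
\end{lemma}

\begin{proof}
Let $d\ge3$ and give $S^{d-1}$ its uniform probability measure. By the first part of Lemma~\ref{lem:avg}, the integral operator with kernel $f(x\cdot y)$ has trace norm at most $C$. Let $G_{n,d}$ be the Gegenbauer polynomials of $S^{d-1}$, normalized by $G_{n,d}(1)=1$. By the Funk--Hecke and addition formulas, the coefficient $c_{n,d}$ of $G_{n,d}$ in $f$ is the eigenvalue on the harmonics of degree $n$ times their dimension. Hence
\[
f=\sum_nc_{n,d}G_{n,d},\qquad\sum_n|c_{n,d}|\le C .
\]
Laplace's formula reads $G_{n,d}(t)=\E(t+\ii\sqrt{1-t^2}\,\xi_d)^n$, where $\xi_d$ is a coordinate of a uniform point of $S^{d-2}$. We have $|\xi_d|\le1$ and $\xi_d\to0$ in probability. So $\sup_n|G_{n,d}(t)-t^n|\to0$ for each $|t|<1$, and $f(t)=\lim_d\sum_nc_{n,d}t^n$. Pass to a subsequence along which every coefficient converges, and apply Fatou's lemma.
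\end{proof}

\begin{lemma}\label{lem:power}
Let $a>2R^2$ and $\delta=1-2R^2/a$. For every $n\ge0$, the kernel $(1-\|x-y\|^2/a)^n$ has cost at most $2/\sqrt\delta$ on $B_R$.
\end{lemma}

\begin{proof}
For $\zeta\in\mathbb C$, write
\[
e^{-\zeta\|x-y\|^2}=e^{-\zeta\|x\|^2}e^{-\zeta\|y\|^2}\sum_{m\ge0}\frac{(2\zeta)^m}{m!}\langle x^{\otimes m},y^{\otimes m}\rangle .
\]
On $B_R$ this is a complex factorization with $\|\alpha\|^2,\|\beta\|^2\le e^{2R^2(|\zeta|-\re\zeta)}$. For $n\ge1$, Cauchy's formula gives
\[
(1-s/a)^n=\frac{n!}{2\pi n^n}\int_{-\pi}^{\pi}e^{-\ii n\theta}\exp\big(ne^{\ii\theta}(1-s/a)\big)\dd\theta .
\]
Put $s=\|x-y\|^2$ and take the direct integral of the factorizations with $\zeta=ne^{\ii\theta}/a$. Using $n!\le e\sqrt n(n/e)^n$ and $1-\cos\theta\ge2\theta^2/\pi^2$, we bound the cost by
\[
\frac{n!\,e^n}{2\pi n^n}\int_{-\pi}^{\pi}e^{-n\delta(1-\cos\theta)}\dd\theta\le\frac{e\sqrt n}{2\pi}\cdot\frac{\pi^{3/2}}{\sqrt{2n\delta}}<\frac2{\sqrt\delta}.
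\]
The case $n=0$ is trivial.
\end{proof}

\subsection{Dimension-free cost}

For unit vectors $x,y$ we have $k(Rx,Ry)=g(2R^2(1-x\cdot y))$. So Lemma~\ref{lem:sphere} gives the first inequality in (ii). The second holds by restriction. If $M(a)<\infty$, the series for $g$ converges uniformly and represents $g$ on $[0,2a]\supset[0,4R^2]$. Summing the bounds of Lemma~\ref{lem:power} gives the third. \qed

\subsection{Existence}

\textit{Necessity.} By Lemma~\ref{lem:baire} with $z=0$, the kernel has finite cost on some ball. Translation invariance and (ii) give $M(a)<\infty$ for some $a$.

Now fix $s_0>0$ and $z$ with $\|z\|^2=s_0$, and take $x,y,A,A'$ from Lemma~\ref{lem:baire}. For small $\varepsilon>0$, put $z'=(1-2\varepsilon^2/s_0)^{1/2}z$. For all unit vectors $u,w\perp z$, we have $y+z'+\varepsilon u\in A$ and $y+\varepsilon w\in A'$. The squared distance between these points is $s_0-2\varepsilon^2u\cdot w$. So $g(s_0-2\varepsilon^2u\cdot w)$ has finite cost on the unit sphere of $z^\perp$. By Lemma~\ref{lem:sphere}, $g$ is analytic at $s_0$.

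\textit{Sufficiency.} Let $M(a)<\infty$ and fix $R>0$ with $2R^2<a$. By (ii), $k$ has finite cost on every ball of radius $R$. For each integer $m\ge1$, let $I_m=[R^2/4,(2m+R)^2]$. By analyticity and compactness, there is $\rho_m>0$ such that the Taylor series of $g$ at any $s_0\in I_m$ converges absolutely to $g$ for $|s-s_0|\le\rho_m$.

Give each $x\in\ell_2$ the index $m(x)=1+\lfloor\|x\|\rfloor$ and the radius
\[
\varepsilon(x)=\min\{R/4,\ \rho_{m(x)}/(2R)\}.
\]
Since $\ell_2$ is separable, countably many open balls $A_i=B(x_i,\varepsilon(x_i))$ cover it. By Lemma~\ref{lem:fact}, it suffices to show that $\gamma(k;A_i,A_j)<\infty$ for all $i,j$.

If $\|x_i-x_j\|\le R$, both balls lie in one ball of radius $R$, and the claim holds. Otherwise, let $m=\max\{m(x_i),m(x_j)\}$. For $x=x_i+u\in A_i$ and $y=x_j+w\in A_j$,
\[
\|x-y\|^2=F(x)+G(y)-2u\cdot w\in I_m
\]
with bounded functions $F$ and $G$. The term $2u\cdot w$ has $\gamma$-norm, and hence absolute value, at most $2\varepsilon(x_i)\varepsilon(x_j)\le\rho_m/4$.

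Split $A_i$ and $A_j$ into finitely many pieces on which $F$ and $G$, respectively, oscillate by at most $\rho_m/4$. On a product of two pieces, let $s_0$ be one value of $\|x-y\|^2$. Then $\|x-y\|^2-s_0$ is a sum of four terms of $\gamma$-norm at most $\rho_m/4$: the increments of $F$ and of $G$, the term $-2u\cdot w$, and a constant. By submultiplicativity, the $\gamma$-norm of $k$ on this product is at most $\sum_n|g^{(n)}(s_0)|\rho_m^n/n!<\infty$. Adding over the finitely many products proves the claim. \qed

\subsection{Representation}

By (ii), $C:=\sup_aM(a)\le\gamma_{\ell_2}(k)$. If $g$ is the Laplace transform of $\nu$, then $\gamma_{\ell_2}(k)\le\|\nu\|$, because Gaussian kernels are PD with unit diagonal.

Finally, let $C<\infty$, and let $c_n$ be the coefficients defining $M(a)$. The measure $\nu_a=\sum_nc_n\delta_{n/a}$ has mass at most $C$. Its Laplace transform at $s>0$ is $g(a(1-e^{-s/a}))$, which tends to $g(s)$ as $a\to\infty$. A weak$^*$ cluster point $\nu$ in the dual of $C_0[0,\infty)$ has $\|\nu\|\le C$. It represents $g$ for $s>0$, and at $s=0$ by continuity. Since the Laplace transform determines $\nu$, this proves (iii). \qed

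\section{Proof of Proposition~\ref{prop:rf}}\label{app:rf}

\textit{(i)} Given a Fourier estimator, the measure $\mu=\frac12\E[W(\delta_\omega+\delta_{-\omega})]$ represents $k$ on $rD$ and has $\|\mu\|\le\E|W|$. The second moment at $z=0$ is therefore $\E W^2\ge\|k\|_{rD}^2$.

Conversely, let $\mu\ne0$ represent $k$ on $rD$. Draw $\omega$ from $|\mu|/\|\mu\|$ and put $W=\|\mu\|\frac{\mathrm d\mu}{\mathrm d|\mu|}(\omega)$. This estimator is unbiased and has second moment at most $\|\mu\|^2$. The case $\mu=0$ is trivial. So $\sigma(k,r)=\|k\|_{rD}$, and the other claims follow from Theorem~\ref{thm:convex}(ii) and (iii).

\textit{(ii)} Take a decomposition with $k_+(x,x)+k_-(x,x)\le\Gamma$. Let $\xi_\pm$ be independent centered Gaussian processes with covariances $k_\pm$. Then $\xi_+(x)\xi_+(y)-\xi_-(x)\xi_-(y)$ has mean $k(x,y)$ and variance
\[
\sum_\pm\big[k_\pm(x,x)k_\pm(y,y)+k_\pm(x,y)^2\big]\le2\Gamma^2 .
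\]
This proves (ii). \qed

\end{document}
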